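# Treatment Choice with Any Paretian Social Welfare Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Welfare economics offers many ways to rank outcome distributions, but the theory of statistical treatment choice has handled them one family at a time. This paper finds the minimax regret of treatment choice for *every* anonymous social welfare function that satisfies the Pareto principle. No continuity, convexity or functional form is assumed. Over policy classes of VC-dimension $v$, the minimax regret with $n$ observations equals, up to constant factors, the modulus of continuity of the welfare function at radius $v/n$ in a new divergence between distributions. Empirical welfare maximization attains this rate for all of these welfare functions. The same divergence determines the best welfare level that can be guaranteed at each distribution the optimal policy might generate, up to a constant factor in the sample size. A cautious version of empirical welfare maximization attains this guarantee at all distributions at once. We also give a necessary and sufficient condition for a welfare objective to be learnable.

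**Keywords:** Treatment choice, Social welfare, Pareto principle, Minimax regret, Empirical welfare maximization

## 1 Introduction

A policy maker who uses an experiment to decide who should be treated must first say how outcome distributions are to be ranked. She may care about average income, inequality, poverty, the median, or some compromise among them. Her choice has statistical consequences, because some objectives require far more data than others.

Kitagawa and Tetenov (2018b) study these consequences for equality-minded rank-dependent *social welfare functions (SWFs)* with bounded rank weights. They show that *Empirical Welfare Maximization (EWM)*, which selects the policy whose estimated outcome distribution ranks highest, has the minimax optimal regret rate $n^{-1/2}$. Their broader aim is to connect axiomatic welfare economics with the econometrics of policy design. That aim raises three general questions. Which social objectives can be learned from an experiment? How much data does each one need? Does a different objective call for a different method?

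We answer these questions under two axioms only. The SWF is *anonymous*, so it depends only on the distribution of outcomes, and it is *Paretian*, so raising outcomes never lowers it. We define one divergence $\Delta(F,H)$, which measures how far a distribution $H$ falls short of a distribution $F$. For every such SWF $W$, we prove that

$$
\text{minimax regret over classes of VC-dimension } v\;\asymp\;\sup\{W(F)-W(H):\ \Delta(F,H)\le v/n\}.\tag{1.1}
$$

The constants do not depend on $W$, $n$ or $v$, and no logarithmic factor is lost. The upper bound is attained by EWM (Theorems 3.1 and 3.2). Thus the optimality of EWM does not rest on additivity, rank dependence or smoothness.

A worst case over all distributions says little about objectives such as the median or the Rawlsian minimum. Our second result therefore holds distribution by distribution. If some feasible policy generates $F$, a cautious EWM rule secures at least the lowest welfare found within $\Delta$-radius $Cv/n$ of $F$ (Theorem 3.3). For every $H$ within radius $cv/n$ of $F$, no rule can be sure of doing better than $H$, even if it is told $F$ (Theorem 3.4). These statements depend only on the social ordering, and not on its numerical representation.

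The lower bound in (1.1) holds for a least favorable policy class, which is the same for all $W$. For every other class of VC-dimension $v$, we prove it up to a factor of $\log n$. Throughout, the chosen policy must belong to the feasible class, and the constants in the upper bounds depend on the overlap in the experiment.

Section 1.1 reviews earlier work. Section 2 defines the welfare functions and the divergence, and Section 3 states the main results. Section 4 extends them to estimated propensity scores and to tail restrictions. Section 5 gives examples. Proofs are in the appendix.

### 1.1 Related Literature

The regret analysis of treatment rules goes back to Manski (2004). For additive welfare, rate-optimal rules over VC classes are given by Kitagawa and Tetenov (2018a) and Athey and Wager (2021). We use the framework and the normalized EWM rule of Kitagawa and Tetenov (2018b). Other nonlinear criteria have been studied separately: quantiles by Wang et al. (2018), lower-tail means by Fan et al. (2025), U-statistics by Terschuur (2025), and criteria with intermediate parameters by Ai et al. (2026).

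The closest general results assume that the criterion is smooth. Kock et al. (2023) obtain upper and lower regret bounds for functionals that are Lipschitz in the supremum distance between cdfs. Leqi et al. (2022) obtain upper bounds for Hölder functionals from uniform convergence of estimated cdfs. We assume no smoothness, and we identify the rate of each individual criterion.

Donoho and Liu (1991) introduced the description of minimax risk by a modulus of continuity, using Hellinger distance; see also Polyanskiy and Wu (2019). That description is sharp for linear functionals on convex models. For nonlinear functionals it can fail, and plug-in methods can be suboptimal (Jiao et al. (2015)). Section 5 shows that the Hellinger modulus gives the wrong rate in our problem.

Several ingredients have precedents. Variance-sensitive deviation bounds are developed in Vapnik (1998), Giné and Koltchinskii (2006), and Bartl and Mendelson (2023). Our Lemma A.3 bounds the *sum* of the deviations over tail probabilities, and this is what lets the upper and lower bounds meet. Maximizing a lower confidence bound is the pessimism principle of Swaminathan and Joachims (2015) and Jin et al. (2022). For binary outcomes, it is known that rules confined to the class can incur an extra logarithmic factor (Bousquet et al. (2020), Hanneke et al. (2024)). One part of our lower bound hides a path in a tree and uses a second-moment calculation of the kind in Arias-Castro et al. (2008).

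## 2 Treatment Choice with Paretian Social Welfare Functions

Outcomes take values in $\mathcal Y$, which is either $[0,M]$ or $[0,\infty)$. We identify a distribution on $\mathcal Y$ with its cdf. We write $H\preceq F$ if $H(y)\ge F(y)$ for all $y$, that is, if $F$ first-order stochastically dominates $H$.

**Assumption 2.1 (SWF).** $W$ is a function on the distributions on $\mathcal Y$, and $W(H)\le W(F)$ whenever $H\preceq F$.

Statements about regret take $W$ to be real-valued. In Section 3.2 it may also take the values $\pm\infty$. The assumption covers additive, Atkinson and rank-dependent SWFs, quantiles, the Rawlsian minimum, and the negatives of monotone poverty indices. It is preserved by any non-decreasing aggregation of several criteria. It is also preserved when welfare is evaluated on a larger population that contains the treated one.

Individuals have covariates $X\in\mathcal X$ and potential outcomes $Y_0,Y_1\in\mathcal Y$. A policy is a *decision set* $G\subset\mathcal X$ whose members receive treatment 1. It generates the outcome distribution

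$$
F_G(y)\equiv P(Y_1\le y,\ X\in G)+P(Y_0\le y,\ X\notin G).
$$

The policy maker must choose from a feasible class $\mathcal G$. Its VC-dimension is the largest size of a finite set that $\mathcal G$ *shatters*, meaning that every subset is its intersection with some $G\in\mathcal G$.

**Assumption 2.2 (VC).** The VC-dimension of $\mathcal G$ is at most $v$, where $1\le v<\infty$.

We now define the divergence. Put

$$
t_j\equiv2^{-j},\qquad \langle u\rangle\equiv\min\{u,1-u\},\qquad B_j(a)\equiv\frac{a^2}{t_j+a}.
$$

For distributions $F,H$ and $j\ge1$, let

$$
a_j(F,H)\equiv\sup\{H(y)-F(y):\ y\in\mathbb R,\ \langle H(y)\rangle\le t_j\}.
$$

This is the largest excess of $H$ over $F$ at outcome levels in the top or bottom $2^{-j}$ of $H$. It is non-negative (take $y<0$) and non-increasing in $j$. The *shortfall divergence* and the *modulus* of $W$ are

$$
\Delta(F,H)\equiv\sup_{J\ge1}\frac1J\sum_{j=1}^JB_j\big(a_j(F,H)\big),\tag{2.1}
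$$

$$
\Omega_W(\delta)\equiv\sup\{W(F)-W(H):\ \Delta(F,H)\le\delta\}.\tag{2.2}
$$

The definition has a simple interpretation. Up to a constant, $nB_j(a)$ is the exponent in Bernstein's inequality for a sampling error of size $a$ in a tail of probability $t_j$. A class of VC-dimension $v$ can hold about $2^{vJ}$ policies that differ from one another on a population share $t_J$. A search over these policies can therefore turn up errors whose exponents at the first $J$ scales add up to about $vJ$. This is the condition $\Delta\le v/n$.

The divergence is not symmetric, and it vanishes exactly when $F\preceq H$. With $a_1=\sup_y\{H(y)-F(y)\}$, it satisfies

$$
a_1^2/2\le\Delta(F,H)\le a_1.\tag{2.3}
$$

For an example, let $H$ and $F$ put masses $t_k$ and $t_k-a$ on zero, where $0\le a\le t_k$, and the rest on one. Then $a_j=a$ for $j\le k$ and $a_j=0$ for $j>k$. Since $2^J/J$ is non-decreasing,

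$$
\frac{a^2}{2kt_k}\le\Delta(F,H)\le\frac{2a^2}{kt_k}.\tag{2.4}
$$

The next proposition shows that a constant factor in the radius costs at most a constant factor in welfare, however irregular $W$ is.

**Proposition 2.1.** *Under Assumption 2.1, $\Omega_W(2\delta)\le2\Omega_W(\delta)$ for all $\delta>0$. Hence $\Omega_W(\lambda\delta)\le2\lambda\,\Omega_W(\delta)$ for all $\lambda\ge1$.*

*Proof.* See Appendix A. □

## 3 EWM for Paretian Welfare

The data are $n$ independent observations $Z_i=(Y_i,D_i,X_i)$, where $D_i\in\{0,1\}$ is the experimental treatment and $Y_i$ is the corresponding potential outcome. The propensity score $e(x)\equiv P(D=1|X=x)$ is known. Fix $\kappa\in(0,1/2]$, and let $\mathcal P$ be the class of all distributions of $(Y_0,Y_1,D,X)$ that satisfy the following assumption.

**Assumption 3.1.**

*(UCF) Unconfoundedness:* $(Y_0,Y_1)\perp D\,|\,X$.

*(SO) Strict Overlap:* $\kappa\le e(x)\le1-\kappa$ for all $x$.

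We take suprema over $\mathcal G$, estimated rules and their welfare to be measurable. The letter $C$ denotes finite constants that depend only on $\kappa$, and $c$ denotes positive universal constants. Their values may change between occurrences and are not optimized.

The distribution $F_G$ is estimated by normalized inverse probability weighting:

$$
\widehat F_G(y)\equiv\frac{\sum_iw_G(Z_i)1\{Y_i\le y\}}{\sum_iw_G(Z_i)},\qquad
w_G(Z)\equiv\frac{D\,1\{X\in G\}}{e(X)}+\frac{(1-D)1\{X\notin G\}}{1-e(X)}.
$$

If the denominator is zero, $\widehat F_G$ is the point mass at zero. The EWM rule is

$$
\widehat G\in\arg\max_{G\in\mathcal G}W(\widehat F_G).\tag{3.1}
$$

The maximum exists because $\widehat F_G$ takes finitely many values in any sample.

### 3.1 Rate Optimality of EWM

The minimax regret of a class $\mathcal G$ is

$$
R_n(W,\mathcal G)\equiv\inf_{\widetilde G}\sup_{P\in\mathcal P}E_{P^n}\Big[\sup_{G\in\mathcal G}W(F_G)-W(F_{\widetilde G})\Big].
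$$

The infimum is over all rules that select an element of $\mathcal G$ from the data, possibly at random. We first bound the regret of EWM.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for all $n\ge1$,*

$$
\sup_{P\in\mathcal P}E_{P^n}\Big[\sup_{G\in\mathcal G}W(F_G)-W(F_{\widehat G})\Big]\le C\,\Omega_W(v/n).\tag{3.2}
$$

*Proof.* See Appendix A. □

The next theorem shows that there is no Paretian SWF for which this bound can be improved by more than a constant factor.

**Theorem 3.2.** *(i) For all integers $3\le v\le n$ there is a class $\mathcal G_{n,v}$ of VC-dimension at most $v$ such that, for every $W$ satisfying Assumption 2.1,*

$$
R_n(W,\mathcal G_{n,v})\ge c\,\Omega_W(v/n).\tag{3.3}
$$

*(ii) For every such $W$ and every class $\mathcal G$ of VC-dimension $v$, where $1\le v\le n$,*

$$
R_n(W,\mathcal G)\ge\frac{c}{\log(2n)}\,\Omega_W(v/n).\tag{3.4}
$$

*Proof.* See Appendix A. □

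Inequalities (3.2) and (3.3) establish (1.1). They reduce the statistical analysis of a new welfare criterion to the deterministic calculation (2.2).

The theorems also identify the objectives that can be learned. Let $\iota_W(a)$ be the supremum of $|W(F)-W(H)|$ over pairs at total variation distance at most $a$. This is the largest influence that a population share $a$ can have on social welfare.

**Corollary 3.1.** *Under Assumption 2.1, $\iota_W(\delta)\le\Omega_W(\delta)\le\iota_W(\sqrt{2\delta})$. If $W$ is not constant and $\mathcal G$ has at least two elements, then $R_n(W,\mathcal G)\to0$ if and only if $\mathcal G$ has finite VC-dimension and $\iota_W(a)\to0$ as $a\to0$.*

*Proof.* See Appendix A. □

The condition on $W$ is an ethical one: no vanishingly small group may keep a non-vanishing influence on welfare.

### 3.2 The Optimal Guarantee at Each Outcome Distribution

The modulus describes the distributions at which $W$ is most sensitive, and the actual population may be far from these. The local counterpart of the modulus is the *guaranteed welfare*

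$$
\underline W_\delta(F)\equiv\inf\{W(H):\ \Delta(F,H)\le\delta\}.
$$

Given a confidence parameter $z\ge v$, the *cautious EWM rule* is

$$
\widehat G^{\,\mathrm c}\in\arg\max_{G\in\mathcal G}\underline W_{C_1z/n}(\widehat F_G),\tag{3.5}
$$

where $C_1$ is the constant in Lemma A.3.

**Theorem 3.3.** *Under Assumption 2.2, for every $P\in\mathcal P$, $G\in\mathcal G$ and $z\ge v$, with probability at least $1-2e^{-z}$,*

$$
W(F_{\widehat G^{\,\mathrm c}})\ge\underline W_{Cz/n}(F_G).\tag{3.6}
$$

*Proof.* See Appendix A. □

The converse holds for every pair of distributions and makes no reference to a SWF.

**Theorem 3.4.** *Let $3\le v\le n$, and let $\mathcal G_{n,v}$ be the class in Theorem 3.2. Suppose that $\Delta(F,H)\le cv/n$. For every rule $\widetilde G$ with values in $\mathcal G_{n,v}$, there is $P\in\mathcal P$ such that:*

*(i) some feasible policy generates $F$, and $F_G\preceq F$ for every feasible $G$;*

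*(ii) $F_{\widetilde G}\preceq H$ with probability at least $0.7$.*

*This holds even if the rule knows $F$ and $H$ and observes both potential outcomes of every subject.*

*Proof.* See Appendix A. □

Together the two theorems give a sample size formula. Suppose that $v\ge3$, the optimal policy generates $F$, and the policy maker wants welfare of at least $w$. Let

$$
\Delta^*\equiv\inf\{\Delta(F,H):\ W(H)<w\}.
$$

If $n>Cv/\Delta^*$, the cautious rule with $z=v$ meets the target with probability above $0.9$. It needs to know neither $F$ nor $w$. If $v\le n<cv/\Delta^*$, every rule misses the target with probability at least $0.7$ in some problem with optimum $F$.

Caution is needed for this result. Let $W$ be the mean, $\mathcal G=\{\emptyset,\mathcal X\}$, $e=1/2$ and $Y_0=1$. Let $Y_1$ equal $2n$ with probability $1/(4n)$ and zero otherwise. With probability at least $1-e^{-1/8}$, EWM observes the large outcome, treats everyone and attains welfare $1/2$. By (2.3), the guarantee (3.6) is at least $1-C\sqrt{z/n}$.

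## 4 Extensions

### 4.1 Estimated Propensity Score

Let $\widehat G^e$ be the EWM rule computed with an estimate $\hat e$, taking values in $(0,1)$, in place of $e$. The estimate may use the same sample. Its relative error is

$$
\phi\equiv\min\left\{1,\ \max_{i\le n}\max\left(\left|\frac{e(X_i)}{\hat e(X_i)}-1\right|,\left|\frac{1-e(X_i)}{1-\hat e(X_i)}-1\right|\right)\right\}.
$$

**Proposition 4.1.** *Under Assumptions 2.1, 2.2 and 3.1, the expected regret of $\widehat G^e$ is at most $C\,\Omega_W(v/n+E\phi^2)$.*

*Proof.* See Appendix A. □

A first stage with $E\phi^2=O(v/n)$ therefore leaves the rate unchanged for every Paretian SWF.

### 4.2 Tail Restrictions

Let $\mathcal F_0$ be a set of distributions on which $W$ is finite, such that $H\preceq F\in\mathcal F_0$ implies $H\in\mathcal F_0$. Upper bounds on moments or tail probabilities define such sets. Let $\Omega^0_W$ be the modulus (2.2) with $F$ restricted to $\mathcal F_0$.

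The proof of Proposition 2.1 uses only distributions dominated by $F$, so it applies to $\Omega_W^0$. Let $3\le v\le n$, and consider populations whose optimal policy generates a member of $\mathcal F_0$. By Theorem 3.3, the cautious rule with $z=v$ has regret at most $C\,\Omega_W^0(v/n)$ with probability $0.9$. By Theorem 3.4, no rule can guarantee regret below $c\,\Omega_W^0(v/n)$ with that probability.

## 5 Illustrations

*Lipschitz criteria.* Suppose that $|W(F)-W(H)|\le L\sup_y|F(y)-H(y)|$. Corollary 3.1 gives $\Omega_W(\delta)\le L\sqrt{2\delta}$. For bounded outcomes this recovers the $\sqrt{v/n}$ rate of Kitagawa and Tetenov (2018b).

*Criteria with pivotal minorities.* Let $\mathcal Y=[0,1]$. The Rawlsian minimum, any quantile and the geometric mean have $\iota_W(a)=1$ for all $a>0$. None of them can be learned uniformly, but Theorems 3.3 and 3.4 still apply. For the $\alpha$-quantile, (2.3) shows that the guarantee is at least $F^{-1}(\alpha-C\sqrt{z/n})$, with no assumption on densities.

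*Poverty gaps.* Let $\mathcal Y=[0,\infty)$, set the poverty line at one, and take

$$
W(F)=-\Big(\int(1-y)_+^p\,dF(y)\Big)^{1/p},\qquad p\ge2.
$$

Taking $a=t_k$ in (2.4) gives $\Omega_W(\delta)\ge c(\delta\log(1/\delta))^{1/p}$ for small $\delta$. Write $\mathsf h^2(F,H)\equiv\int(\sqrt{dF}-\sqrt{dH})^2$. The triangle inequality in $L_2$ gives $|W(F)-W(H)|\le\mathsf h(F,H)^{2/p}$, so Lemma A.5(iii) supplies a matching upper bound. For large $n/v$, the minimax regret is therefore of order

$$
\Big(\frac vn\log\frac nv\Big)^{1/p}.
$$

The Hellinger modulus at squared radius $v/n$ misses the logarithm.

*Unbounded incomes.* Kitagawa and Tetenov (2018b) assume that $\int_0^\infty\sqrt{P(Y_d>y)}\,dy$ is bounded, which is slightly stronger than a bounded second moment. The same integral appears in our lower bound. Let $W$ be the mean, let $F$ have a finite mean, and put

$$
H=F+\min\{\epsilon\sqrt{\langle F\rangle},\ \langle F\rangle/2\},\qquad 2\epsilon^2=cv/n.
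$$

Then $H$ is a cdf with $\langle F\rangle\le2\langle H\rangle$. Hence $a_j(F,H)\le\epsilon\sqrt{2t_j}$ and $\Delta(F,H)\le cv/n$. By Theorem 3.4, every rule has expected regret at least

$$
0.7\int_0^\infty\min\{\epsilon\sqrt{\langle F(y)\rangle},\ \langle F(y)\rangle/2\}\,dy
$$

in some problem where $F$ is optimal and dominates every feasible distribution. By monotone convergence, an $n^{-1/2}$ bound over these problems requires $\int_0^\infty\sqrt{1-F(y)}\,dy<\infty$. A uniform bound on the second moments of all feasible outcome distributions is not enough, even for additive welfare.

## 6 Conclusion

One divergence governs the statistical difficulty of treatment choice under every anonymous Paretian SWF. Its modulus gives the minimax regret, which EWM attains. Its neighborhoods give the best guarantee at each outcome distribution, which cautious EWM attains. The results leave open the exact rate for each fixed policy class and the sharp dependence on overlap. They also do not address how to compute either rule.

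## A Appendix: Lemmas and Proofs

The function $B_j$ is increasing and convex. For $a,b\ge0$ it satisfies

$$
\begin{gathered}
\tfrac12\min\{a,a^2/t_j\}\le B_j(a)\le\min\{a,a^2/t_j\},\qquad a\le B_j(a)+t_j,\\
B_j(a+b)\le2B_j(a)+2B_j(b),\qquad B_{j+1}(a)\le2B_j(a),\qquad B_{j+1}(a/2)=\tfrac12B_j(a).
\end{gathered}\tag{A.1}
$$

If a non-negative sequence satisfies $\sum_{j=1}^Jb_j\le\delta J$ for all $J$, then for every integer $k\ge0$,

$$
\sum_{j=1}^Jb_{(j-k)\vee1}=\min\{J,k\}\,b_1+\sum_{j=1}^{J-k}b_j\le\delta J.\tag{A.2}
$$

**Proof of Proposition 2.1.** Let $\Delta(F,H)\le2\delta$. Replacing $H$ by $\max\{F,H\}$ leaves each $a_j\equiv a_j(F,H)$ unchanged and does not raise $W(H)$. So assume $H\preceq F$, and put $\bar H=(F+H)/2$. Since $a_j(\bar H,H)=a_j/2$, convexity gives $\Delta(\bar H,H)\le\delta$.

Since $H/2\le\bar H\le H$, the inequality $\langle\bar H(y)\rangle\le t_j$ implies $\langle H(y)\rangle\le t_{j'}$, where $j'=(j-1)\vee1$. Thus $a_j(F,\bar H)\le a_{j'}/2$ and $B_j(a_j(F,\bar H))\le B_{j'}(a_{j'})/2$. By (A.2), $\Delta(F,\bar H)\le\delta$. Adding the two welfare differences gives $W(F)-W(H)\le2\Omega_W(\delta)$. The second claim follows by iteration. □

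Let $P_n$ be the empirical measure and $\nu_nf\equiv P_nf-Pf$. The first lemma collects three published results. Its constants are universal.

**Lemma A.1.** *(i) (Haussler (1995)) Under Assumption 2.2, for any probability measure $Q$ and $t\in(0,1]$, there is a subset of $\mathcal G$ of size at most $e(v+1)(2e/t)^v$ that contains, for each $G\in\mathcal G$, some $G'$ with $Q(G\triangle G')\le t$.*

*Next let $\mathcal H$ be a class of functions with $|f|\le\bar f$ and $Pf^2\le\sigma^2$, and let $S=\sup_{f\in\mathcal H}|\nu_nf|$.*

*(ii) (Talagrand's inequality; Bousquet (2002)) For $s>0$, with probability at least $1-e^{-s}$,*

$$
S\le2ES+C\big(\sigma\sqrt{s/n}+\bar fs/n\big).
$$

*(iii) (Chernozhukov et al. (2014), Corollary 5.1) Suppose that $0<\sigma\le\bar f$, $A_0\ge e$ and $V\ge1$. Suppose that for all finitely supported $Q$ and $\epsilon\in(0,1]$, $\mathcal H$ is covered by $(A_0/\epsilon)^V$ balls of radius $\epsilon\bar f$ in $L_2(Q)$. Then, with $L=V\log(A_0\bar f/\sigma)$,*

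$$
ES\le C\big(\sigma\sqrt{L/n}+\bar fL/n\big).
$$

The next three lemmas hold under Assumptions 2.2 and 3.1, with $z\ge v$ and $\eta\equiv z/n$. The first uses the classical double-sample argument with a large second sample.

**Lemma A.2.** *Let $\eta\le1/100$. With probability at least $1-e^{-z}/2$, every pair $G,G'\in\mathcal G$ with $P_X(G\triangle G')\le\eta^2$ satisfies $P_n(X\in G\triangle G')\le14\eta$.*

**Proof of Lemma A.2.** Let $\mathcal A$ be the family of these symmetric differences. Put $k=\lceil14z\rceil$ and $N=\lceil z/\eta^2\rceil$, and draw $N$ independent points from $P_X$. Let $p$ be the probability that the first $k$ lie in a common member of $\mathcal A$.

Given the first $k$ points and such a member, it contains on average at most $N\eta^2\le k$ of the other points. So, with probability at least $p/2$, some member contains the first $k$ points and at most $3k$ points in all.

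By Sauer's lemma, $\mathcal A$ picks out at most $(eN/v)^{2v}\le(eN/z)^{2z}$ subsets of the $N$ points. Permuting the points at random gives $p/2\le(eN/z)^{2z}(3k/N)^k$. Hence the probability that some member contains $k$ of the $n$ sample points is at most

$$
\binom nkp\le2\Big(\frac{eN}z\Big)^{2z}\Big(\frac{3en}N\Big)^k\le2\eta^{-6z}\eta^{k/2}\le2\eta^z\le e^{-z}/2.\qquad\square
$$

The following lemma is the main step in the upper bounds. Define

$$
\varepsilon_j(G)\equiv\sup\{|\widehat F_G(y)-F_G(y)|:\langle F_G(y)\rangle\le t_j\},\qquad
\mathcal E(G)\equiv\sup_{J\ge1}\frac1J\sum_{j=1}^JB_j(\varepsilon_j(G)).
$$

Note that $\Delta(\widehat F_G,F_G)\le\mathcal E(G)$.

**Lemma A.3.** *There is a constant $C_1$, depending only on $\kappa$, such that $\sup_{G\in\mathcal G}\mathcal E(G)\le C_1\eta$ with probability at least $1-e^{-z}$.*

**Proof of Lemma A.3.** Since $\mathcal E\le1$, we may assume that $\eta$ is below a small constant depending on $\kappa$. Write $F_G(T)$ for the probability of a set $T$ under $F_G$. We use throughout that

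$$
w_G\in\{0\}\cup[1,1/\kappa],\qquad E[w_G1\{Y\in T\}]=F_G(T).
$$

For $j\ge0$, let $\mathcal T_j(G)$ consist of the half-lines $T=(-\infty,y]$ and $T=(y,\infty)$ with $F_G(T)\le t_j$. Their union $S_j(G)$ has $F_G(S_j(G))\le2t_j$. Put

$$
u_j(G)\equiv\sup_{T\in\mathcal T_j(G)}|\nu_n(w_G1\{Y\in T\})|.
$$

By Lemma A.1(i), $\mathcal G$ has a $t_J$-net $\mathcal N_J$ under $P_X$ with $|\mathcal N_J|\le e^{5zJ}$. If $P_X(G\triangle G')\le t_J$, then $|F_G(T)-F_{G'}(T)|\le t_J$ for all $T$. Therefore

$$
\mathcal T_j(G)\subset\mathcal T_{j-1}(G')\qquad\text{for }1\le j\le J.\tag{A.3}
$$

Let $J_0$ be the largest $J$ with $t_J\ge\eta J$. Then $t_{J_0}\le4\eta J_0$.

*Step 1: $J\le J_0$.* Let $r_J$ be the supremum of $|\nu_n((w_G-w_{G'})1\{Y\in T\})|$ over half-lines $T$ and pairs with $P_X(G\triangle G')\le t_J$. Each of these functions is the product of one fixed function bounded by $1/\kappa$ and $(1_G-1_{G'})1_T$. Covering the three indicators separately shows that Lemma A.1(iii) applies with $V=8v$, a universal $A_0$, $\bar f=1/\kappa$ and $\sigma=\sqrt{t_J}/\kappa$. Apply part (ii) with $s=25zJ$. Since $\eta J\le t_J$, with probability at least $1-e^{-25zJ}$,

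$$
r_J\le C\big(\sqrt{t_J\eta J}+\eta J\big)\le C\sqrt{t_J\eta J}.
$$

Next fix $G'\in\mathcal N_J$, and put $\Gamma(G')\equiv\big(\sum_{j=0}^Ju_j(G')^2/t_j\big)^{1/2}$. This is the supremum of $|\nu_nf|$ over

$$
f=w_{G'}\sum_{j=0}^J\lambda_jt_j^{-1/2}1\{Y\in T_j\},\qquad\sum_j\lambda_j^2\le1,\quad T_j\in\mathcal T_j(G').
$$

These functions satisfy $|f|\le Ct_J^{-1/2}$ and $Pf^2\le\kappa^{-1}\sum_{i,j}|\lambda_i\lambda_j|2^{-|i-j|/2}\le C$.

The lower half-lines are nested, and so are the upper ones. After symmetrization, the supremum over either family is a maximum of partial sums with independent signs. Doob's inequality gives $Eu_j(G')^2\le Ct_j/n$, and hence $E\Gamma(G')\le C\sqrt{J/n}$. By Lemma A.1(ii), with probability at least $1-e^{-25zJ}$,

$$
\Gamma(G')\le C\big(\sqrt{\eta J}+\eta J/\sqrt{t_J}\big)\le C\sqrt{\eta J}.
$$

For any $G\in\mathcal G$ with nearest net point $G'$, (A.3) gives $u_j(G)\le u_{(j-1)\vee0}(G')+r_J$. On the events above, it follows that

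$$
\sum_{j=0}^Ju_j(G)^2/t_j\le6\Gamma(G')^2+4r_J^2/t_J\le C\eta J.\tag{A.4}
$$

*Step 2: $J>J_0$.* Now $t_J<\eta J\le\eta/t_J$, so $t_{4J}\le\eta^2$. For $G'\in\mathcal N_{4J}$, put

$$
f_{G'}\equiv\kappa\,w_{G'}\sum_{j=J_0}^{J-1}1\{Y\in S_j(G')\}.
$$

The sets $S_j(G')$ decrease in $j$. Hence, for integers $k\ge0$,

$$
P(f_{G'}>k)\le P\big(w_{G'}>0,\ Y\in S_{J_0+k}(G')\big)\le2t_{J_0}2^{-k}.
$$

Since $e^{1/2}<2$, this gives $E\exp(f_{G'}/2)\le1+Ct_{J_0}$. By Markov's inequality, $P_nf_{G'}\le Ct_{J_0}+50\eta J\le C\eta J$ with probability at least $1-e^{-25zJ}$.

Let $G'\in\mathcal N_{4J}$ be nearest to $G$. By (A.3) and Lemma A.2, for $J_0<j\le J$,

$$
u_j(G)\le t_j+P_n\big(w_G1\{Y\in S_j(G)\}\big)\le t_j+P_n\big(w_{G'}1\{Y\in S_{j-1}(G')\}\big)+14\eta/\kappa.
$$

Summing over $j$ gives

$$
\sum_{J_0<j\le J}u_j(G)\le t_{J_0}+P_nf_{G'}/\kappa+14\eta J/\kappa\le C\eta J.\tag{A.5}
$$

*Step 3: normalization.* The events used above fail with total probability at most

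$$
e^{-z}/2+\sum_{J\ge1}(1+e^{20zJ})e^{-25zJ}\le e^{-z}.
$$

When they all hold, (A.1), (A.4) and (A.5) give $\sum_{j=1}^JB_j(u_j(G))\le C\eta J$ for all $G$ and $J$. Also, (A.4) with $J=1$ gives $|\nu_nw_G|\le u_0(G)\le C\sqrt\eta\le1/2$. The identity

$$
\widehat F_G(T)-F_G(T)=\frac{\nu_n(w_G1\{Y\in T\})-F_G(T)\,\nu_nw_G}{1+\nu_nw_G}
$$

yields $\varepsilon_j\le2u_j+2t_ju_0$. Hence $B_j(\varepsilon_j)\le8B_j(u_j)+8t_ju_0^2$, which proves the lemma. □

Because $\Delta$ is not a metric, we need a substitute for the triangle inequality. It is required for one policy only.

**Lemma A.4.** *Fix $G\in\mathcal G$. With probability at least $1-2e^{-z}$, the conclusion of Lemma A.3 holds and*

$$
\Delta(F_G,H)\le C\{\Delta(\widehat F_G,H)+\eta\}\qquad\text{for every distribution }H.
$$

**Proof of Lemma A.4.** Let $\pi(y)=P(w_G>0,Y>y)$, and let $\hat\pi(y)$ be its sample analog. We can represent $\hat\pi(y)$ as the fraction of $n$ independent uniform variables that lie below $\pi(y)$.

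By Chernoff's bound, the fraction below $p$ is less than $p/2$ with probability at most $e^{-np/8}$. Apply this at each $p=16\eta2^k\le1$, $k\ge0$. With probability at least $1-e^{-z}$, we obtain $\pi(y)\le4\hat\pi(y)+16\eta$ for all $y$. Since $1-F_G\le\pi/\kappa$ and $1-\widehat F_G\ge\kappa\hat\pi$,

$$
1-F_G(y)\le b\,\{1-\widehat F_G(y)+\eta\}\quad\text{for all }y,\qquad b\equiv16/\kappa^2.\tag{A.6}
$$

The rest of the proof is deterministic. Put $a_j=a_j(\widehat F_G,H)$, $a_j'=a_j(F_G,H)$ and $M_j=\max\{t_j,a_j,\eta\}$. Take $y$ with $\langle H(y)\rangle\le t_j$ and $F_G(y)<H(y)$. Either $H(y)\le t_j$, or $1-H(y)\le t_j$ and (A.6) gives $1-F_G(y)\le3bM_j$. In both cases, $\langle F_G(y)\rangle$ and $H(y)-F_G(y)$ are at most $3bM_j$.

If $M_j=\eta$, then $B_j(a_j')\le3b\eta$. If $M_j=a_j$, then $B_j(a_j')\le3ba_j\le6bB_j(a_j)$.

If $M_j=t_j$, put $k=\lceil\log_2(3b)\rceil$ and $j'=(j-k)\vee1$. Then $\langle F_G(y)\rangle\le t_{j'}$, so $a_j'\le a_j+\varepsilon_{j'}(G)$. By (A.1), $B_j(a_j')\le2B_j(a_j)+2^{k+1}B_{j'}(\varepsilon_{j'}(G))$.

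Averaging over $j$ and using (A.2) gives

$$
\Delta(F_G,H)\le C\{\Delta(\widehat F_G,H)+\mathcal E(G)+\eta\}.\tag{A.7}
$$

Lemma A.3 completes the proof. □

**Proof of Theorem 3.1.** Fix $G\in\mathcal G$ and $z\ge v$. On the event of Lemma A.4, we have $\Delta(\widehat F_{\widehat G},F_{\widehat G})\le C_1\eta$. Taking $H=\widehat F_G$ also gives $\Delta(F_G,\widehat F_G)\le C\eta$. By (3.1) and Proposition 2.1,

$$
\begin{aligned}
W(F_G)-W(F_{\widehat G})&\le\big[W(F_G)-W(\widehat F_G)\big]+\big[W(\widehat F_{\widehat G})-W(F_{\widehat G})\big]\\
&\le2\Omega_W(Cz/n)\le C(z/v)\,\Omega_W(v/n).
\end{aligned}
$$

For each $z\ge v$, this holds with probability at least $1-2e^{-z}$. Integrating the tail and taking the supremum over $G$ gives (3.2). □

**Proof of Theorem 3.3.** On the event of Lemma A.4,

$$
W(F_{\widehat G^{\,\mathrm c}})\ge\underline W_{C_1\eta}(\widehat F_{\widehat G^{\,\mathrm c}})\ge\underline W_{C_1\eta}(\widehat F_G)\ge\underline W_{C\eta}(F_G).
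$$

The three inequalities follow from Lemma A.3, definition (3.5) and Lemma A.4, in that order. □

**Proof of Proposition 4.1.** Mark the quantities computed with $\hat e$ by a superscript $e$. Suppose that $\phi\le1/2$. For every set $T$,

$$
|\widehat F^e_G(T)-\widehat F_G(T)|\le4\phi\widehat F_G(T),\qquad\widehat F_G^e(T)\ge\widehat F_G(T)/3.
$$

The first inequality gives $\varepsilon_j^e\le3\varepsilon_j+4\phi t_j$, so $\mathcal E^e\le18\mathcal E+16\phi^2$. The second gives (A.6) for $\widehat F_G^e$ with $3b$ in place of $b$, and hence (A.7).

On the event of Lemma A.4, both divergences in the proof of Theorem 3.1 are therefore at most $C(\eta+\phi^2)$. This also holds when $\phi>1/2$, because $\Delta\le1$. With $\bar\delta=v/n+E\phi^2$, Proposition 2.1 gives

$$
W(F_G)-W(F_{\widehat G^e})\le C\big(z/v+\phi^2/\bar\delta\big)\Omega_W(\bar\delta)
$$

with probability at least $1-2e^{-z}$. Subtract the term in $\phi^2$, integrate the tail, and use $E\phi^2\le\bar\delta$. □

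We turn to the lower bounds. They rest on a decomposition of the shortfall of $H$ into downward moves in the ranks of $F$. For $u\in[0,1)$, let $Q(u)=\inf\{y\ge0:F(y)\ge u\}$. If a *rank* $U\in[0,1)$ has cdf $\psi$, then $Q(U)$ has cdf $\psi(F(y))$ for $y\ge0$.

Set $K=3200$ and $A=(256K)^2$. Given $\delta>0$, let $J$ be the largest integer with $t_J\ge A\delta J$, so that $t_J\le4A\delta J$. Assume that $\delta$ is small enough that $J>100$. Put

$$
\tau=t_J/4,\qquad\sigma=25A\delta<\tau,\qquad p_j=t_j/(8K).
$$

Let $\Delta(F,H)\le\delta$, and write $a_j=a_j(F,H)$.

For $j\le J$ we have $B_j(a_j)\le\delta J\le t_j/A$. By (A.1), $a_j\le t_j/(128K)$, so $\gamma_j\equiv8a_j/p_j\le1/2$. Consider the four disjoint intervals

$$
(t_j/8,\ t_j/4],\quad(t_j,\ 9t_j/8],\quad(1-3t_j/2,\ 1-11t_j/8],\quad(1-t_j/2,\ 1-3t_j/8].
$$

Let $\mu_j$ spread mass $1/4$ uniformly on each. Let $\mu_j'$ spread mass $(1+\gamma_j)/4$ on each of the first and third, and $(1-\gamma_j)/4$ on each of the second and fourth. Passing from $\mu_j$ to $\mu_j'$ moves mass downward, so $g_j(u)\equiv p_j(\mu_j'-\mu_j)([0,u])\ge0$. Moreover,

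$$
g_j(u)\ge2a_j\quad\text{for }u\in[t_j/4,\ t_j]\cup[1-5t_j/4,\ 1-t_j/2].\tag{A.8}
$$

All these intervals lie in $(0,1-\tau]$, and no point belongs to more than four of them. Hence $\sum_{j\le J}p_j\mu_j$ has density at most $1/K$, and

$$
\rho\equiv\mathrm{Leb}_{(0,1-\tau]}-\sum_{j\le J}p_j\mu_j
$$

is a positive measure. For the top ranks, define on $s\in[\sigma,\tau]$

$$
\ell(s)\equiv\#\{j>J:\ a_j\ge s/2\},\qquad r(s)\equiv2^{-\ell(s)-2}.
$$

The function $r$ is non-decreasing. Finally, let $\chi_j^2\equiv\int(d\mu_j/d\mu_j')^2d\mu_j'-1$.

**Lemma A.5.** *(i) We have $2^{-J}\le r\le1/4$ and*

$$
\sum_{j\le k}p_j\chi_j^2\le A\delta k\quad(k\le J),\qquad\int_\sigma^\tau\log_2\frac1{r(s)}\,ds\le14A\delta J.
$$

*(ii) Suppose that the cdf $\psi$ of a rank $U$ satisfies $\psi(1-\sigma)=1$ and*

$$
\psi(u)\ge u+\tfrac12\sum_{j\le J}g_j(u)+\tfrac\tau2\quad(0\le u\le1-\tau),\qquad1-\psi(1-s)\le2s\,r(s)\quad(\sigma<s\le\tau).
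$$

*Then the distribution of $Q(U)$ is dominated by both $F$ and $H$.*

*(iii) There is a distribution $F^-$, dominated by both $F$ and $H$, with $\mathsf h^2(F,F^-)\le3A\delta J$.*

**Proof of Lemma A.5.** (i) Direct calculation gives $\chi_j^2=\gamma_j^2/(1-\gamma_j^2)$. Thus $p_j\chi_j^2\le\frac43\cdot512Ka_j^2/t_j\le AB_j(a_j)$, which proves the bound on the sum. By (A.1),

$$
\sum_{j=J+1}^{2J-1}a_j\le2\delta J+t_J\le6A\delta J.
$$

The $a_j$ are non-increasing, so $a_{2J-1}\le12A\delta<\sigma/2$. Hence $\ell\le J-2$, and $\int_\sigma^\tau\ell(s)\,ds\le2\sum_{j=J+1}^{2J-1}a_j\le12A\delta J$. The claims about $r$ follow, since $\tau\le A\delta J$.

(ii) The conditions imply $\psi(u)\ge u$ for all $u$, which gives dominance by $F$. It remains to show $\psi(u)\ge h$ when $u=F(y)<h=H(y)$. There are three cases.

- Suppose $u\le1-\tau$ and $\langle h\rangle\le t_J$. Then $h-u\le a_J\le\tau/2$.
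- Suppose $u\le1-\tau$ and $t_j/2<\langle h\rangle\le t_j$ for some $j<J$. Then $h-u\le a_j\le t_j/4$. So $u$ lies in the set in (A.8), and $\psi(u)\ge u+a_j\ge h$.
- Suppose $u=1-s$ with $s<\tau$. The claim is clear if $s\le\sigma$. Otherwise, suppose that $1-h<2s\,r(s)$. This makes $1-h$ smaller than both $s/2$ and $t_{J+\ell(s)+1}$. Then $a_{J+\ell(s)+1}\ge h-u>s/2$, contrary to the definition of $\ell(s)$. Hence $1-h\ge2s\,r(s)\ge1-\psi(u)$.

(iii) Let $F^-$ be the distribution of $Q(U)$, where $U$ has law $\rho+\sum_jp_j\mu_j'$ plus an atom of mass $\tau$ at zero. Part (ii) applies. Squared Hellinger distance is subadditive over sums of measures, is at most the $\chi^2$ divergence, and does not increase under the map $Q$. Hence $\mathsf h^2(F,F^-)\le\sum_jp_j\chi_j^2+2\tau\le3A\delta J$. □

**Proof of Theorem 3.4.** Let $m=\lfloor v/3\rfloor\ge v/5$ and $\delta=c_0m/n$. Choose the universal constant $c_0$ so that $Ac_0\le1/250$ and $J>100$. Take $c=c_0/5$, and use the objects defined before Lemma A.5.

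*Step 1: the class.* The covariate space consists of three disjoint regions and one further point that is never treated.

- Region I has $m$ identical forests with levels $1,\dots,J$. Each has $K$ nodes at level 1. Before the last level, nodes at odd levels have two children and nodes at even levels have one. Level $j$ thus has $K2^{\lfloor j/2\rfloor}$ nodes.
- Region II is $\mathbb F_q^m\times\mathbb F_q$, where $\mathbb F_q$ is the field with $q=2^J$ elements.
- Region III is $\mathbb R^m\times\mathbb R$.

A policy in $\mathcal G_{n,v}$ treats one path from level 1 to level $J$ in each forest. In Region II it treats the graph $\{(x,\beta\cdot x)\}$ of some $\beta\in\mathbb F_q^m$. In Region III it treats the graph $\{(x,\theta\cdot x)\}$ of some $\theta\in\mathbb R^m$. The class depends only on $n$ and $v$.

The paths in one forest have VC-dimension at most one. Indeed, if two nodes share a path, no path contains the deeper node without the other.

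The graphs have VC-dimension at most $m$. Among $m+1$ points on a graph, one is a linear combination of the others, and every graph that contains the others also contains it. VC-dimension is subadditive over disjoint regions, so that of $\mathcal G_{n,v}$ is at most $3m\le v$.

*Step 2: the populations.* Each policy $G^*=(\pi_1^*,\dots,\pi_m^*,\beta^*,\theta^*)$ indexes a population with the following covariate distribution.

- Each node at level $j$ has mass $p_j/m$. Region I then has mass at most $1/4$.
- Region II carries a uniform mass $q(\tau-\sigma)\le1/4$. Each graph in it has mass $\tau-\sigma$.
- Region III has mass $\sigma$, distributed as $(x,\theta^*\cdot x)$ with $x$ standard normal.
- The remaining mass is on the extra point.

Treatment $D$ is an independent fair coin. Potential outcomes are $Y_d=Q(U_d)$, where $U_0$ and $U_1$ are independent given $X$. Outside Region III, $U_0$ has the law $\rho$ normalized to mass one. In Region III, $U_0=0$. The treated ranks are as follows.

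- At a node of level $j$, $U_1\sim\mu_j$ if the node is in $G^*$, and $U_1\sim\mu_j'$ otherwise.
- In Region II, draw $S$ uniformly from $(\sigma,\tau)$. On the graph of $\beta^*$, $U_1=1-S$. Elsewhere, $U_1=1-S$ with probability $r(S)$ and $U_1=0$ otherwise.
- In Region III, $U_1$ is uniform on $(1-\sigma,1)$. At the extra point, $U_1=0$.

*Step 3: the outcome of each policy.* Outside Region III, every policy leaves untreated a mass $1-\tau-\sum_jp_j$, which is the mass of $\rho$. The rank distribution under a policy is therefore

$$
\rho+\sum_{j\le J}p_j\{(1-\lambda_j)\mu_j+\lambda_j\mu_j'\}+\xi.
$$

Here $\lambda_j$ is the fraction of forests in which the chosen node at level $j$ is not in $G^*$. The measure $\xi$ is Lebesgue measure on $(1-\tau,1)$ with some of its mass moved to zero. Under $G^*$ the rank is uniform, and every other policy only moves mass downward. This proves claim (i).

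Call a policy *mistaken* if $\beta\ne\beta^*$, $\theta\ne\theta^*$, and its level-1 node is wrong in at least half of the forests. For such a policy, $\lambda_j\ge1/2$ for all $j$. It treats a null set in Region III, so $\xi$ has no mass above $1-\sigma$.

Distinct graphs in Region II overlap in a fraction $1/q$ of their points. Hence the density of $\xi$ at $1-s$ is at most $1/q+r(s)\le2r(s)$ for $\sigma<s<\tau$. As $r$ is non-decreasing, the mass above $1-s$ is at most $2s\,r(s)$. Taking $s=\tau$ shows that $\xi(\{0\})\ge\tau/2$. By Lemma A.5(ii), every mistaken policy $G$ has $F_G\preceq H$.

*Step 4: every rule is likely to be mistaken.* Draw the components of $G^*$ independently. The paths and $\beta^*$ are uniform, and $\theta^*$ is standard normal. Allow the rule to observe $(X_i,U_{0i},U_{1i})$ for all $i$. When considering one component, we condition on the others.

In Region I, fix a forest. Let $P_0$ be the law of the sample when $U_1\sim\mu_j'$ at all of its level-$j$ nodes, for every $j$. Let $L_\pi$ be the likelihood ratio against $P_0$ when the true path is $\pi$. If $\pi$ and $\pi'$ share exactly $k$ nodes, Lemma A.5(i) gives

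$$
E_0[L_\pi L_{\pi'}]=\Big(1+\frac1m\sum_{j\le k}p_j\chi_j^2\Big)^n\le e^{Ac_0k}\le2^{k/4}.
$$

Let $\bar L_b$ be the average of $L_\pi$ over paths that start at node $b$. Two independent uniform paths from $b$ share at least $k$ nodes with probability at most $2^{-\lfloor k/2\rfloor}$. Thus

$$
E_0\bar L_b^2\le\sum_{k\ge1}2^{(1-k)/2}2^{k/4}\le8.
$$

By the Cauchy–Schwarz inequality, the rule's first node $\tilde b$ is correct with probability

$$
\frac1K\sum_bE_0[\bar L_b1\{\tilde b=b\}]\le\frac1K\sum_b\sqrt{8P_0(\tilde b=b)}\le\sqrt{8/K}=0.05.
$$

By Markov's inequality, it is correct in more than half of the forests with probability at most $0.1$.

In Region II, compare each population with the one in which $U_1$ has its off-graph law throughout the region. The Kullback–Leibler divergence per observation is $\int_\sigma^\tau\log_2(1/r(s))\,ds\le14A\delta J$ bits. There are $2^{mJ}$ values of $\beta^*$, so Fano's inequality gives

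$$
\Pr(\tilde\beta=\beta^*)\le\frac{14An\delta J+1}{mJ}\le14Ac_0+\frac1J\le0.1.
$$

In Region III, the expected number of observations is $n\sigma=25Ac_0m\le m/10$. With probability at least $0.9$ there are fewer than $m$. The posterior of $\theta^*$ is then normal on an affine space of positive dimension, so it has no atoms. Hence $\Pr(\tilde\theta=\theta^*)\le0.1$.

The rule is therefore mistaken with probability at least $0.7$ on average over $G^*$, and so for some $G^*$. This proves claim (ii). □

The last lemma is a form of Assouad's argument that applies to any class.

**Lemma A.6.** *Suppose that $\mathcal G$ shatters $k$ points, $F'\preceq F$ and $\mathsf h^2(F,F')\le k/(18n)$. Then*

$$
W(F)-W(\tfrac34F+\tfrac14F')\le9R_n(W,\mathcal G).
$$

*If $k=1$, then also $W(F)-W(F')\le3R_n(W,\mathcal G)$.*

**Proof of Lemma A.6.** Let $X$ be uniform on the $k$ points, and let $e=1/2$. At each point, an independent fair coin determines whether $(Y_0,Y_1)$ has law $F\times F'$ or $F'\times F$. The optimal policy is feasible and generates $F$.

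Changing one coin changes the law of the sample by at most $\{2n\mathsf h^2(F,F')/k\}^{1/2}\le1/3$ in total variation. So any rule assigns each point the treatment with law $F'$ with probability at least $1/3$. The fraction $\alpha$ of such points has $E\alpha\ge1/3$, which implies $\Pr(\alpha\ge1/4)\ge1/9$. If $k=1$, then $\Pr(\alpha=1)\ge1/3$. The rule generates $(1-\alpha)F+\alpha F'$, and both claims follow from Assumption 2.1. □

**Proof of Theorem 3.2.** (i) By Theorem 3.4, $R_n(W,\mathcal G_{n,v})\ge0.7\{W(F)-W(H)\}$ whenever $\Delta(F,H)\le cv/n$. Take the supremum and apply Proposition 2.1.

(ii) Let $\delta=c_1v/n$, with $c_1$ small enough that $3Ac_1\le1/18$ and $J>100$. Given $\Delta(F,H)\le\delta$, take $F^-$ from Lemma A.5(iii) and put $F_\lambda=\lambda F+(1-\lambda)F^-$. By joint convexity of $\mathsf h^2$,

$$
\mathsf h^2(F_\lambda,F_{\lambda'})\le|\lambda-\lambda'|\,\frac{vJ}{18n}.
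$$

Lemma A.6 with $k=v$ shows that lowering $\lambda$ by $\frac14\min\{\lambda,1/J\}$ lowers $W(F_\lambda)$ by at most $9R_n$. Starting from $\lambda=1$, at most $4J+\lceil4\log v\rceil$ such steps reach $\lambda\le1/(vJ)$. The case $k=1$ then gives $W(F_\lambda)-W(F^-)\le3R_n$.

Since $W(F^-)\le W(H)$ and $J\le\log_2(n/c_1)$, we obtain $c\{W(F)-W(H)\}\le R_n\log(2n)$. Take the supremum and apply Proposition 2.1. □

**Proof of Corollary 3.1.** By (2.3), $\Delta$ is at most the total variation distance, so $\iota_W\le\Omega_W$. If $\Delta(F,H)\le\delta$, then $H$ dominates the distribution with cdf $\min\{1,F+\sqrt{2\delta}\}$ on $[0,\infty)$. That distribution is within $\sqrt{2\delta}$ of $F$ in total variation, so $\Omega_W(\delta)\le\iota_W(\sqrt{2\delta})$. Sufficiency now follows from Theorem 3.1.

For necessity, suppose that $R_n\to0$. Let $F$ and $H$ be within $a=1/(36n)$ in total variation, and put $F'=\min\{1,F+a\}$ on $[0,\infty)$. Then $F'$ is dominated by both, and $\mathsf h^2(F,F')\le2a$. Lemma A.6 with $k=1$ gives $W(F)-W(H)\le3R_n$. Hence $\iota_W(1/(36n))\le3R_n\to0$.

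Suppose in addition that the VC-dimension is infinite. Fix $F$, let $F^0$ be the point mass at zero, and put $F_\lambda=\lambda F+(1-\lambda)F^0$. Since $\mathsf h^2\le2$, Lemma A.6 with $k=36n$ gives $W(F_\lambda)-W(F_{3\lambda/4})\le9R_n$ for all $n$. Thus $W(F_\lambda)=W(F)$ along $\lambda=(3/4)^i$. As $\iota_W(\lambda)\to0$, it follows that $W(F)=W(F^0)$. So $W$ is constant, which is a contradiction. □
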